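# Length-Bounded Flows from Flow Matrices: Sharp Constants for the Cone and its Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an $(s,t)$-flow in a directed acyclic graph with nonnegative arc lengths. Suppose that, for every arc, the particles using this arc travel a total length of at most $L$ on average. We show that the same arc flow can be decomposed into paths that *all* have length at most $\frac{3+\sqrt2}{2}L$, and that this constant is best possible. The hypothesis is a system of linear inequalities on the flow matrix, proposed by Sagnol, Blanco and Sauvage as a relaxation of the length-bounded flow problem. If these inequalities are imposed on a matrix of their polynomial-size cone $\mathcal K_2$, the conclusion holds with the constant $2+\sqrt2$. This constant is also best possible. It remains so when $\mathcal K_2$ is replaced by any fixed level of their tensor hierarchy, even if the matrix is required to be positive semidefinite.

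**Keywords** Flow decomposition, Length-bounded flows, Approximation hierarchies

## 1 Introduction

Let $G=(V,E)$ be a directed acyclic graph (DAG) with $n$ arcs, in which every vertex lies on a path from the source $s$ to the sink $t$. Parallel arcs are allowed. A *path* is an $(s,t)$-path unless other endpoints are named, and $\mathbf 1_P$ is the incidence vector of $P$. For $w\in\mathbb R^E$ and $R\subseteq E$ we write $w(R)=\sum_{e\in R}w_e$. A *flow* is a vector $x\in\mathbb R_+^E$ that is conserved at all vertices other than $s$ and $t$. Equivalently, $x=\sum_Pf_P\mathbf 1_P$ for some $f\ge0$, and the value of $x$ is $\operatorname{val}(x)=\sum_Pf_P$.

Sagnol, Blanco and Sauvage [SBS17] introduced the *cone of flow matrices*

$$\mathcal K=\operatorname{cone}\{\mathbf 1_P\mathbf 1_P^T: P\text{ a path}\}.$$

The diagonal of $X\in\mathcal K$ is a flow, and its column $e$ is the part of this flow that uses the arc $e$. They proved that membership in $\mathcal K$ is NP-complete, and gave the following outer approximations. For $k\geq2$, consider families of numbers $T_J$, indexed by the sets $J\subseteq E$ with $1\le|J|\le k$, such that $(T_{\{e\}})_{e\in E}$ is a flow, and $(T_{J\cup\{e\}})_{e\in E}$ is a flow of value $T_J$ whenever $1\le|J|<k$. The cone $\mathcal K_k$ consists of the resulting matrices $X_{ee'}=T_{\{e,e'\}}$. Thus $X\in\mathcal K_2$ means that $X$ is symmetric, its diagonal is a flow, and each column $e$ is a flow of value $X_{ee}$. We let $\mathcal K_k^+$ be the set of positive semidefinite matrices in $\mathcal K_k$, so that

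$$\mathcal K\subseteq\mathcal K_k^+\subseteq\mathcal K_k\subseteq\mathcal K_2 .$$

Now let $c\in\mathbb R_+^E$ be a vector of arc lengths. A flow is *$L$-bounded* if it is a nonnegative combination of paths $P$ with $c(P)\le L$. The flow matrix of such a combination satisfies

$$(Xc)_e\le L\,X_{ee}\qquad\forall e\in E. \tag{1}$$

For $X\in\mathcal K$, these inequalities say that the users of each arc have an average path length of at most $L$. They are suggested in [SBS17, Section 7] as a way to bound the maximum $L$-bounded flow, without an analysis of their strength. (The factor $X_{ee}$, which is the value of the sub-flow, is not printed in inequality (16) of that paper. We explain in Section 2 why it is needed.)

This article asks for a converse. *If $X$ satisfies (1), must $\operatorname{diag}X$ be $\rho L$-bounded for an absolute constant $\rho$? If so, how does the best constant depend on the cone in which $X$ lies?* We determine the best constant for each of the cones above.

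**Related work** Baier et al. [BEH+10] and Correa, Schulz and Stier-Moses [CSSM07] showed that it is NP-hard to decompose a given arc flow into paths of bounded length. The usual link between average and maximum length is Markov's inequality: a flow of average length $L$ becomes $(L/\epsilon)$-bounded once a fraction $\epsilon$ of it is discarded; see, e.g., [LDZC18]. In our results no flow is discarded and no arc load is changed. The quantity $(Xc)_e=\sum_{P\ni e}f_Pc(P)$ appears, for unit lengths, in Sinclair's bounds on mixing times [Sin92]. We know of no earlier guarantee for (1), even over $\mathcal K$.

Approximation schemes for length-bounded flows are known [BEH+10, AKV20], and we do not improve on them. Our results concern the structure of flows and the exact strength of a formulation.

The system (1) over $\mathcal K_2$ is an instance of the reformulation-linearization technique [SA90]. Related relaxations of the quadratic shortest path problem are studied by Hu and Sotirov [HS17, HS18]. Our proofs use two classical devices: the dynamic program for constrained shortest paths (see [Has92]), and the addition of a skew-symmetric matrix to a quadratic cost before its columns are bounded separately [AJ94].

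**Organization and contribution** Section 2 states the main result (Theorem 2.1). For DAGs with nonnegative lengths, the best constant is $\frac{3+\sqrt2}{2}\approx2.207$ over $\mathcal K$, and it is $2+\sqrt2\approx3.414$ over $\mathcal K_k$ and $\mathcal K_k^+$, for every fixed $k\ge2$. Section 3 proves the upper bound for $\mathcal K$, in a form that also covers medians and other quantiles. Section 4 proves the upper bound for $\mathcal K_2$. The matching instances are built in Section 5, with one lemma deferred to the appendix. Section 6 gives a version of the result of Section 3 for graphs with cycles, and Section 7 lists some open questions.

## 2 The length-bounded flow problem

Two examples show what is at stake. First, take two parallel arcs of lengths $0$ and $N$, carrying $1-1/N$ and $1/N$ units of flow. The average length is $1$, and we even have $(Xc)_e\le1$ on both arcs. Yet the flow is not $L$-bounded for any $L<N$. So neither the overall average, nor the inequalities without the factor $X_{ee}$, give any guarantee.

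Second, put $N$ pairs of parallel arcs in series, each pair having lengths $0$ and $1$. Give weight $1$ to each path of length $1$, and weight $1/N$ to the path of length $N$. Then (1) holds with $L=2$. Hence the decomposition that produced $X$ may contain very long paths, and a new decomposition has to be found.

For $K\in\{\mathcal K,\mathcal K_k,\mathcal K_k^+\}$, let $\rho(K)$ be the infimum of the numbers $\rho$ with the following property: for every DAG, all $c\ge0$ and $L>0$, and every $X\in K$ satisfying (1), the flow $\operatorname{diag}X$ is $\rho L$-bounded.

**Theorem 2.1.** *We have*

$$\rho(\mathcal K)=\frac{3+\sqrt2}{2},\qquad\text{and}\qquad\rho(\mathcal K_k)=\rho(\mathcal K_k^+)=2+\sqrt2\quad\text{for every fixed }k\ge2 .$$

*In each case the property holds for the stated constant itself.*

The upper bounds are Corollary 3.3 and Theorem 4.1, and the lower bounds are Propositions 5.2 and 5.3. On any one graph, the hierarchy reaches $\mathcal K$ after finitely many levels [SBS17, Proposition 4.1]. Theorem 2.1 shows that its worst case over all graphs does not improve at all.

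Given arc capacities $\bar x$, let $\operatorname{opt}(L)$ be the largest value of an $L$-bounded flow $x\le\bar x$. Let $\operatorname{rel}_K(L)$ be the largest value of $\operatorname{diag}X$, over all $X\in K$ that satisfy (1) and $\operatorname{diag}X\le\bar x$. For $K=\mathcal K_2$ this is a linear program with $O(n^2)$ variables.

**Corollary 2.2.** *For each cone $K$ above, every DAG with nonnegative lengths and every $L>0$,*

$$\operatorname{opt}(L)\le\operatorname{rel}_K(L)\le\operatorname{opt}(\rho(K)L),$$

*and $\rho(K)$ cannot be replaced by a smaller constant.*

*Proof.* The inequalities follow from $\mathcal K\subseteq K$ and Theorem 2.1. If $\rho<\rho(K)$, choose $X\in K$ satisfying (1) whose diagonal is not $\rho L$-bounded, and set $\bar x=\operatorname{diag}X$. A flow of value zero in a DAG is zero, so the only flow $x\le\bar x$ of value $\operatorname{val}(\bar x)$ is $\bar x$. Hence $\operatorname{opt}(\rho L)<\operatorname{rel}_K(L)$. □

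From now on we scale the lengths so that $L=1$.

## 3 The bound for flow matrices

If a flow $x$ is not $D$-bounded, then Farkas' lemma gives a vector $w\in\mathbb R^E$ with $w^Tx<0$ and

$$w(P)\ge0\quad\text{for every path }P\text{ with }c(P)\le D. \tag{2}$$

Both upper bounds rest on a vector $g\geq0$ derived from $w$. To define it, we assume that $D>2$, that (2) holds, and that

$$\text{every arc lies on a path of length at most }1. \tag{3}$$

For a vertex $v$, let

$$\pi_v(\ell)=\min\{w(R): R\text{ is an }(s,v)\text{-path},\ c(R)\le\ell\}.$$

This is a nonincreasing, right-continuous step function with finitely many jumps. By (3) it is finite for $\ell\ge1$, and $\pi_u(\ell)$ is finite for $\ell\ge1-c_e$ whenever $u$ is the tail of $e$. Put $\Omega=[1,D-1]$. For $e=(u,v)$ and $\ell\in\Omega$, define

$$m_e(\ell)=\pi_u(\ell-c_e)-\pi_u(\ell)\ge0,\qquad g_e=\int_\Omega m_e(\ell)\,d\ell .$$

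A change of variables gives

$$g_e=\int_0^{c_e}\big(\pi_u(1-\tau)-\pi_u(D-1-\tau)\big)\,d\tau. \tag{4}$$

We write $m_R=\sum_{e\in R}m_e$. Appending $e$ to an $(s,u)$-path shows that $\pi_v(\ell)\le\pi_u(\ell-c_e)+w_e=\pi_u(\ell)+w_e+m_e(\ell)$. By summation,

$$w(R)+m_R(\ell)\ge\pi_v(\ell)-\pi_u(\ell)\quad\text{for every }(u,v)\text{-path }R\text{ and }\ell\in\Omega. \tag{5}$$

Moreover, (2) implies

$$w(R)\ge-\pi_u(\ell)\quad\text{for every }(u,t)\text{-path }R\text{ with }\ell+c(R)\le D. \tag{6}$$

On $\Omega$ we have $\pi_s=0$ and $\pi_t\ge0$.

**Lemma 3.1.** *Every path $P$ satisfies $g(P)\ge-(D-2)\,w(P)$. If $c(P)\le1$, then also $g(P)\le c(P)\,w(P)$.*

*Proof.* By (5), $w(P)+m_P(\ell)\ge0$ on $\Omega$. Integration gives the first claim.

Now let $c(P)\le1$, $e=(u,v)\in P$ and $0\le\tau\le c_e$. The part of $P$ before $u$ has length at most $1-\tau$, so its weight is at least $\pi_u(1-\tau)$. The part after $u$ has length at most $1$, so its weight is at least $-\pi_u(D-1-\tau)$ by (6). The integrand in (4) is therefore at most $w(P)$, and $g_e\le c_e\,w(P)$. Summing over $e\in P$ gives the second claim. □

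The lemma is not specific to averages. Call $\psi:\mathbb R_+\to\mathbb R$ a *score* if it is nonincreasing, positive on $[0,1)$ and negative on $(1,\infty)$. We consider the condition

$$\sum_{P\ni e}f_P\,\psi(c(P))\ge0\qquad\forall e\in E. \tag{7}$$

For $\psi(\lambda)=1-\lambda$, this is (1) for the matrix $X=\sum_Pf_P\mathbf 1_P\mathbf 1_P^T$.

**Theorem 3.2.** *Let $\psi$ be a score, and let $D>2$ satisfy*

$$(D-2)\,|\psi(D)|\ \ge\ \kappa:=\sup_{0\le\lambda\le1}\lambda\psi(\lambda).$$

*If $f\ge0$ satisfies (7), then $x=\sum_Pf_P\mathbf 1_P$ is $D$-bounded.*

*Proof.* We may assume $x\neq0$, and we restrict $G$ to the support of $x$. Then (7) implies (3). Let $w$ satisfy (2). We claim that

$$g(P)\,\psi(c(P))\le\kappa\,w(P)\quad\text{for every path }P.$$

If $w(P)<0$, then $c(P)>D$, and the first part of Lemma 3.1 bounds the left side by $(D-2)|\psi(D)|\,w(P)\le\kappa w(P)$. If $w(P)\ge0$ and $\psi(c(P))\le0$, the claim is clear. If $w(P)\ge0$ and $\psi(c(P))>0$, then $c(P)\le1$ and the second part of the lemma applies.

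Summing the claim with the weights $f_P$, we obtain

$$\kappa\,w^Tx\ \ge\ \sum_Pf_P\,g(P)\psi(c(P))=\sum_eg_e\sum_{P\ni e}f_P\psi(c(P))\ \ge\ 0 .$$

Since $\kappa>0$, Farkas' lemma shows that $x$ is $D$-bounded. □

**Corollary 3.3.** *(i) If $X\in\mathcal K$ satisfies (1) with $L=1$, then $\operatorname{diag}X$ is $\frac{3+\sqrt2}{2}$-bounded.*

*(ii) Let $0<\theta<1$, and let $x,y$ be flows with $\theta x\le y\le x$. If $y$ is $1$-bounded, then $x$ is $(1+1/\theta)$-bounded.*

*Proof.* For (i), take $\psi(\lambda)=1-\lambda$. Then $\kappa=\frac14$, and $D=\frac{3+\sqrt2}{2}$ solves $(D-2)(D-1)=\frac14$.

For (ii), decompose $y$ into paths of length at most $1$, and decompose $x-y$ arbitrarily. Then (7) holds for the score equal to $1-\theta$ on $[0,1]$ and to $-\theta$ on $(1,\infty)$. Here $\kappa=1-\theta$, and $D=1+1/\theta$ solves $(D-2)\theta=1-\theta$. □

For example, if the *median* path length of the users of every arc is at most $L$, then the flow is $3L$-bounded.

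## 4 The bound for the relaxations

A matrix of $\mathcal K_2$ need not come from a nonnegative vector $f$, so we can no longer sum an inequality over the paths of one decomposition. Each column has its own decomposition, and only the symmetry of $X$ ties the columns together.

**Theorem 4.1.** *If $X\in\mathcal K_2$ satisfies (1) with $L=1$, then $\operatorname{diag}X$ is $(2+\sqrt2)$-bounded.*

In this section $D=2+\sqrt2$. We assume (2) and (3), keep the notation of Section 3, and set $r=w+g$. The aim is to prove $r^TXc\ge g^T\operatorname{diag}X$ one column at a time. This requires two weight functions, whose existence fixes the value of $D$.

**Lemma 4.2.** *There are continuous functions $a,b:\Omega\to[0,1]$, each with integral $1$, such that for all $z\in\Omega$,*

$$\int_z^{D-1}a(\ell)\,d\ell=z\,(1-b(z)),\qquad\int_1^zb(\ell)\,d\ell=(D-z)(1-a(z)). \tag{8}$$

*Proof.* Set

$$b(z)=\frac D2\Big(1-\frac1z\Big)+\frac12\ln\frac{z(D-z)}{D-1},\qquad a(z)=b(D-z).$$

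Both functions are nonnegative, because $z(D-z)\ge D-1$ on $\Omega$. We have $b(1)=0$, and $b(D-1)=\frac{D(D-2)}{2(D-1)}=1$ because $D^2-4D+2=0$. Differentiation gives

$$z\,b'(z)=1+\frac D2\Big(\frac1z-\frac1{D-z}\Big)=1+a(z)-b(z).$$

So the two sides of the first identity in (8) have the same derivative, and both vanish at $z=D-1$. The second identity is the first one with $z$ replaced by $D-z$. The identities imply $a,b\le1$. Evaluated at $z=1$ and $z=D-1$ respectively, they show that both integrals equal $1$. □

Define $A,B\in\mathbb R^E$ by $A_e=\int_\Omega(1-a)m_e$ and $B_e=\int_\Omega(1-b)m_e$. Since $a$ and $b$ have integral $1$,

$$(r-A)_e=\int_\Omega a\,(w_e+m_e),\qquad(r-B)_e=\int_\Omega b\,(w_e+m_e). \tag{9}$$

**Lemma 4.3.** *Let $P$ be a path through $e$, and let $P^-$ and $P^+$ be its parts strictly before and strictly after $e$. Then*

$$c_e\big[(r-A)(P^-)+r_e+(r-B)(P^+)\big]+B_e\,c(P^-)+A_e\,c(P^+)\ \ge\ g_e. \tag{10}$$

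*Proof.* If $c_e=0$, then $m_e=0$ and both sides vanish. Otherwise let $e=(u,v)$, and cut $P$ at distance $\tau\in[0,c_e]$ from $u$ along $e$. The two pieces have lengths

$$\alpha=c(P^-)+\tau,\qquad\beta=c(P^+)+c_e-\tau.$$

For $\ell\in\Omega$, put $F(\ell)=\pi_u(\ell-\tau)$ and $m^\tau(\ell)=F(\ell)-\pi_u(\ell)$, so that $0\le m^\tau\le m_e$. Let $\mu$ be the nonnegative measure on $(1,D-1]$ formed by the jumps of $F$. That is, $\mu((\ell,\ell'])=F(\ell)-F(\ell')$. Finally, let

$$\begin{aligned}\Phi^-(\ell)&=w(P^-)+m_{P^-}(\ell)+m^\tau(\ell),\\ \Phi^+(\ell)&=w_e+w(P^+)+m_{P^+}(\ell)+m_e(\ell)-m^\tau(\ell).\end{aligned}$$

By (5), we have $\Phi^-(\ell)\ge F(\ell)$ and $\Phi^+(\ell)\ge-F(\ell)$. For $\ell'\in\Omega$, the definition of $\pi_u$ and (6) also give

$$\Phi^-(\ell)\ge w(P^-)\ge F(\ell')\ \text{ if }\ell'\ge\alpha,\qquad\Phi^+(\ell)\ge w_e+w(P^+)\ge-F(\ell')\ \text{ if }\ell'\le D-\beta .$$

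Together, these bounds yield

$$\begin{aligned}\Phi^-(\ell)&\ge F(1)-\mu\{z: z\le\ell,\ z\le\alpha\},\\ \Phi^+(\ell)&\ge-F(D-1)-\mu\{z: z>\ell,\ z>D-\beta\}.\end{aligned}$$

We integrate the first inequality against $a$ and the second against $b$. By (8),

$$\begin{aligned}\int_\Omega a\,\Phi^-&\ge F(1)-\int_{z\le\alpha}z(1-b(z))\,d\mu(z)\ \ge\ F(1)-\alpha\int(1-b)\,d\mu,\\ \int_\Omega b\,\Phi^+&\ge-F(D-1)-\int_{z>D-\beta}(D-z)(1-a(z))\,d\mu(z)\ \ge\ -F(D-1)-\beta\int(1-a)\,d\mu .\end{aligned}\tag{11}$$

Now let $\tau$ vary, and set $\hat A(\tau)=\int_\Omega(1-a)m^\tau$ and $\hat B(\tau)=\int_\Omega(1-b)m^\tau$. These functions vanish at $0$, and they equal $A_e$ and $B_e$ at $c_e$. A jump of $\pi_u$ at $z_0$ contributes its size to $m^\tau(\ell)$ exactly when $z_0\le\ell<z_0+\tau$. Hence $\hat A$ and $\hat B$ are Lipschitz, and for all but finitely many $\tau$,

$$\hat A'(\tau)=\int(1-a)\,d\mu,\qquad\hat B'(\tau)=\int(1-b)\,d\mu .$$

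Let $S$ be the expression in square brackets in (10). By (9),

$$\int_\Omega a\,\Phi^-+\int_\Omega b\,\Phi^+=S-B_e+\hat B(\tau)-\hat A(\tau).$$

Since $\alpha'=1$ and $\beta'=-1$, the sum of the two inequalities (11) reads

$$S+\frac{d}{d\tau}\Big[\alpha\,\big(\hat B(\tau)-B_e\big)+\beta\,\hat A(\tau)\Big]\ \ge\ \pi_u(1-\tau)-\pi_u(D-1-\tau).$$

Integrating over $[0,c_e]$ and using (4) gives (10). □

*Proof of Theorem 4.1.* Let $x=\operatorname{diag}X$, which we may assume is nonzero. If $x_e=0$, then row and column $e$ vanish, so we may restrict $G$ to the support of $x$. Column $e$ is a flow of value $x_e$ that puts $x_e$ units on $e$. It can therefore be written as

$$\sum_{P\ni e}f^e_P\mathbf 1_P,\qquad f^e\ge0,\qquad\sum_{P\ni e}f^e_P=x_e .$$

By (1), one of these paths has length at most $1$, so (3) holds. Let $w$ satisfy (2). We must show that $w^Tx\ge0$.

Fix a topological order $\prec$ of the arcs, and define a matrix $Q$ by

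$$Q_{e'e}=\begin{cases}c_e(r-A)_{e'}+B_ec_{e'}&\text{if }e'\prec e,\\ c_er_e&\text{if }e'=e,\\ c_e(r-B)_{e'}+A_ec_{e'}&\text{if }e'\succ e.\end{cases}$$

Then $Q+Q^T=rc^T+cr^T$, and Lemma 4.3 states that $\sum_{e'\in P}Q_{e'e}\ge g_e$ for every $P\ni e$. As $X$ is symmetric,

$$r^TXc=\sum_{e,e'}Q_{e'e}X_{e'e}=\sum_e\sum_{P\ni e}f_P^e\sum_{e'\in P}Q_{e'e}\ \ge\ g^Tx .$$

On the other hand, $Xc$ is a linear combination of flows, and $x-Xc\ge0$ by (1). So $x-Xc$ is a flow. Every path has $r(P)\ge0$, by Lemma 3.1 together with $g\geq0$ and $D-2\ge1$. Hence $r^Tx\ge r^TXc\ge g^Tx$, which means $w^Tx\ge0$. □

## 5 Worst-case instances

### 5.1 A family of layered graphs

Fix $D>2$ and an integer $W>D$, and put $\delta=\frac{D-2}{W-2}\in(0,1)$. The graph $G_N$ has vertices $s$, $t$ and $(i,j)$, for *levels* $0\le i\le W$ and $0\le j\le N$. At each *time* $j\in\{1,\dots,N\}$ it has the following arcs:

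- *waiting arcs* $(i,j-1)\to(i,j)$ of length $0$, for $0\le i\le W$;
- *up arcs* $(i-1,j-1)\to(i,j)$ of length $\delta$, for $1\le i\le W$;
- *down arcs* $(i,j-1)\to(i-1,j)$ of length $0$, for $1\le i\le W$.

The *terminal arcs* are the arcs $s\to(i,0)$ and $(i,N)\to t$ of length $0$, for all $i$, and two further arcs $e_{\rm in}:s\to(0,0)$ and $e_{\rm out}:(W,N)\to t$ of length $1-\delta$.

A path using both $e_{\rm in}$ and $e_{\rm out}$ has length at least $2(1-\delta)+W\delta=D$. Define the *excess* of $x$ as $x_{e_{\rm in}}+x_{e_{\rm out}}-\operatorname{val}(x)$. If a flow has positive excess, then each of its decompositions contains such a path. So the flow is not $D'$-bounded for any $D'<D$.

We allow path weights $f_P$ of either sign, and write $X(f)=\sum_Pf_P\mathbf 1_P\mathbf 1_P^T$. Call $f$ *$k$-positive* if $T_J:=\sum_{P\supseteq J}f_P\ge0$ whenever $1\le|J|\le k$. In this case the numbers $T_J$ show that $X(f)\in\mathcal K_k$. The excess of $f$ is that of $\sum_Pf_P\mathbf 1_P$. Given a score $\psi$, the *slack* of an arc is the left side of (7).

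We group arcs into *types*. For each $i$, the up arcs entering level $i$ form one type, and the down arcs leaving level $i$ form another. Each terminal arc is a type by itself, and waiting arcs have no type. The slack of a type is the sum of the slacks of its arcs. The vector $\chi_P$ counts the arcs of each type in $P$.

The next lemma, proved in the appendix, allows us to check the constraints on types only.

**Lemma 5.1.** *Let $\psi$ be a score, let $k,M\ge2$, and let $\nu$ be a $k$-positive weighting of the paths of $G_M$ with positive excess. Suppose that the terminal arcs of length $0$ have nonnegative slack, and that all other types have positive slack. Then, for some $N$, there is a $k$-positive weighting $f$ of the paths of $G_N$ that has positive excess and satisfies (7). Moreover:*

*(a) if $\nu\ge0$, then $f\ge0$;*

*(b) if $\sum_P\nu_P\chi_P\chi_P^T\succeq0$, then $X(f)\succeq0$.*

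We apply it with $M=W(2T+1)$, for an integer $T\geq1$, and with the following paths. Terminal arcs that are not named have length $0$.

| Path | Description | Length | Excess |
|---|---|---|---|
| $U$ | uses $e_{\rm in}$ and stays on level $0$ | $1-\delta$ | $0$ |
| $U'$ | stays on level $W$ and uses $e_{\rm out}$ | $1-\delta$ | $0$ |
| $Y$ | uses $e_{\rm in}$, climbs straight to level $W$, stays there, and uses $e_{\rm out}$ | $D$ | $1$ |
| $Z$ | for $i=W,\dots,1$, waits $2T$ steps on level $i$ and then steps down | $0$ | $-1$ |
| $Z^{i,j}$ | as $Z$, with the $j$th pair of waiting steps on level $i$ replaced by a down step and an up step | $\delta$ | $-1$ |
| $Z^i$ | as $Z$, with all $T$ pairs on level $i$ replaced in this way | $T\delta$ | $-1$ |

We write $[P]$ for the unit weight on $P$.

### 5.2 Flow matrices

**Proposition 5.2.** *Let $\psi$ be a score, and suppose that $D>2$ and $0<\lambda<1$ satisfy $(D-2)|\psi(D)|<\lambda\psi(\lambda)$. Then some DAG carries a weighting $f\ge0$ that satisfies (7), and whose flow is not $D'$-bounded for any $D'<D$. In particular, the constants in both parts of Corollary 3.3 are best possible.*

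*Proof.* Let $T=\lfloor\lambda/\delta\rfloor$, and for $0<p<1$ and $\Lambda>0$ set

$$\nu=\Lambda\,([U]+[U'])+[Y]+\frac pW\sum_{i=1}^W[Z^i].$$

The excess is $1-p>0$. The down types are used only by the paths $Z^i$, which have length less than $1$, so their slack is positive. Each up type has slack

$$\psi(D)+\frac{pT}W\,\psi(T\delta)\ \ge\ \psi(D)+\frac{pT}W\,\psi(\lambda).$$

As $W\to\infty$ we have $T/W\to\lambda/(D-2)$. So this slack is positive for $W$ large and $p$ close to $1$.

Every terminal arc in use lies on $U$ or $U'$, and $\psi(1-\delta)>0$. These arcs therefore have positive slack for $\Lambda$ large. The unused terminal arcs have length $0$ and slack $0$. Lemma 5.1(a) now gives $f$.

For Corollary 3.3(i), take $\lambda=\frac12$. For (ii), take $\lambda$ close to $1$, and let $y$ be the part of the flow carried by the paths of length at most $1$. □

### 5.3 The tensor hierarchy and the semidefinite constraint

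**Proposition 5.3.** *Let $k\ge2$ and $2<D<2+\sqrt2$. Then there are a DAG and a matrix $X\in\mathcal K_k^+$, satisfying (1) with $L=1$, such that $\operatorname{diag}X$ is not $D'$-bounded for any $D'<D$.*

*Proof.* Choose $q$ with $D-1<q<1+\sqrt2$. Then $q^2-2q<1$, so there is $p\in(0,1)$ with

$$\varepsilon:=p+2q-q^2>0 .$$

Take $\psi(\lambda)=1-\lambda$ and $T\ge kq/p$, and set

$$\nu=\Lambda\,([U]+[U'])+[Y]+p\,[Z]+\frac qT\sum_{i=1}^W\sum_{j=1}^T\big([Z^{i,j}]-[Z]\big).$$

The excess is $1-p>0$. We check the other hypotheses of Lemma 5.1(b).

*$k$-positivity.* Only $Z$ can have a negative weight, so it suffices to consider sets $J\subseteq Z$. Each arc of $Z$ is missing from at most one path $Z^{i,j}$. Hence $\sum_{P\supseteq J}\nu_P\ge p-kq/T\ge0$ for $|J|\le k$.

*Slacks.* Each up type has slack $1-D+q(1-\delta)$. Each down type has slack

$$(p-qW)+q(W+1)(1-\delta)=p+q-q(W+1)\delta .$$

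As $W\to\infty$, these tend to $q-(D-1)>0$ and to $p+q(3-D)>\varepsilon$. We fix $W$ so that both slacks are positive. The terminal arcs are handled by taking $\Lambda$ large, as in Proposition 5.2.

*Semidefiniteness.* Let $y$ be a vector indexed by the types. Put $\upsilon=y^T\chi_Y$, $\zeta=y^T\chi_Z$ and $\omega=y^T(\chi_U+\chi_{U'})$. Let $\gamma_i$ be the sum of the entries of $y$ on the two types between levels $i-1$ and $i$. Then $y^T\chi_{Z^{i,j}}=\zeta+\gamma_i$ and $\sum_i\gamma_i=\upsilon+\zeta-\omega$. Therefore

$$\begin{aligned}\sum_P\nu_P(y^T\chi_P)^2&\ge\frac\Lambda2\,\omega^2+\upsilon^2+p\zeta^2+q\sum_i(2\zeta\gamma_i+\gamma_i^2)\\&\ge(\upsilon+q\zeta)^2+\varepsilon\zeta^2-2q\zeta\omega+\frac\Lambda2\,\omega^2 .\end{aligned}$$

This is nonnegative as soon as $\Lambda\ge2q^2/\varepsilon$.

Lemma 5.1(b) gives a weighting $f$, and $X=X(f)$ has the required properties. □

This completes the proof of Theorem 2.1.

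## 6 General graphs

The argument of Section 3 extends to graphs with cycles, provided that arc loads are allowed to decrease.

**Proposition 6.1.** *Let $G$ be a directed graph with nonnegative lengths, in which no arc enters $s$ or leaves $t$. Let $\psi$ and $D$ be as in Theorem 3.2. Let $f\ge0$ be a weighting of the elementary paths that satisfies (7), and put $x=\sum_Pf_P\mathbf 1_P$. Then there is a $D$-bounded flow $x'\le x$ of the same value as $x$.*

*Proof.* Restrict $G$ to the support of $x$, and suppose that there is no such flow. Linear programming duality gives $y\ge0$ with $y^Tx<\operatorname{val}(x)$, and with $y(P)\ge1$ for all elementary paths of length at most $D$. Let $w$ be obtained from $y$ by subtracting $1$ on the arcs leaving $s$. Then $w^Tx<0$.

Cycles have nonnegative length and nonnegative $w$-weight. Hence (2) holds for all $(s,t)$-walks, and $\pi_v$ is the same whether it is defined with walks or with elementary paths. So (5) and (6) remain valid. The proofs of Lemma 3.1 and Theorem 3.2 then give $w^Tx\ge0$, a contradiction. □

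The proof of Theorem 4.1 uses a topological order of the arcs, and we make no claim about $\mathcal K_2$ on graphs with cycles.

## 7 Perspectives

Theorem 2.1 concerns the inequalities (1), which condition on a single arc. At level $k$ one could also impose $\sum_ec_eT_{J\cup\{e\}}\le L\,T_J$ for all sets $J$ with $1\leq|J|<k$. For $k\ge3$ this excludes the instances of Section 5, by the choice $J=\{e_{\rm in},e_{\rm out}\}$. The upper bound $2+\sqrt2$ still applies, but we do not know the best constants for these stronger systems.

The system (1) is also linear in $c$, and the cones do not depend on $c$. If a matrix $X\in\mathcal K_2$ satisfies (1) for several nonnegative length vectors, then its diagonal is $(2+\sqrt2)L$-bounded for every length vector in their convex hull. The decomposition may depend on the length vector. It would be interesting to know how much is lost when one decomposition has to serve all of them.

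## A Proof of Lemma 5.1

*Proof.* We call the paths of $G_M$ *patterns*. The plan is to stretch every pattern over a random time scale.

**Perturbation.** First add a small weight to each of the $W+1$ patterns of length $0$ that stay on one level. Since $\psi(0)>0$, every type now has positive slack. Then add a weight $\eta>0$ to every pattern, small enough for the excess and all slacks of types to remain positive. These additions preserve $k$-positivity and the hypotheses of (a) and (b). We still denote the result by $\nu$. Every arc of $G_M$ now carries at least $\eta$ units of flow.

Let $\sigma_\tau>0$ be the slack of the type $\tau$, and put $C=\sum_S|\nu_S\,\psi(c(S))|$. Below, $H$ is a large integer, and no constant depends on $H$.

**Construction.** Let $N=M^H$. For $0\le h\le H$, split $\{1,\dots,N\}$ into $M^h$ intervals of equal size, called *$h$-blocks*. For $h<H$, an $h$-block consists of $M$ consecutive $(h+1)$-blocks, its *children*. Make the following random choices:

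- choose $h$ uniformly in $\{0,\dots,H-1\}$;
- choose an $h$-block $I$ uniformly, and call its children $I_1,\dots,I_M$;
- choose times $j_b\in I_b$ uniformly and independently, for $b=1,\dots,M$.

For a pattern $S$, let $\tilde S$ be the path of $G_N$ that has the same terminal arcs as $S$, makes the $b$th step of $S$ at time $j_b$, and waits at all other times. It has the same length and the same excess as $S$. Define

$$f_P=\sum_S\nu_S\Pr[\tilde S=P].$$

Then $f$ has the same excess as $\nu$, and $f\ge0$ if $\nu\ge0$.

To see that $f$ is $k$-positive, fix the random choices. For each arc $e$ of $G_N$ there is a set $E_e$ of arcs of $G_M$ such that $\mathbb 1[e\in\tilde S]=\sum_{e'\in E_e}\mathbb 1[e'\in S]$ for all $S$:

- if $e$ is terminal, or its time is one of the $j_b$, then $E_e$ is the corresponding single arc;
- if $e$ is any other waiting arc, on level $i$ and preceded by exactly $b$ of the chosen times, then $E_e$ is the set of arcs entering $(i,b)$;
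- otherwise $E_e$ is empty.

Expanding the product over $e\in J$ expresses $\mathbb 1[J\subseteq\tilde S]$ as a sum of terms $\mathbb 1[J'\subseteq S]$ with $1\le|J'|\le|J|$. Hence $f$ is $k$-positive.

**Semidefiniteness.** Assume the hypothesis of (b), and let $y$ be a vector indexed by the arcs of $G_N$. We show that $y^TX(f)y=\sum_S\nu_S\,\mathbb E[y(\tilde S)^2]$ is nonnegative.

The waiting arcs and the arcs of length $0$ leaving $s$ form a spanning tree of $G_N-t$. Adding to $y$ the differences of a potential that vanishes at $s$ and $t$ changes no value $y(P)$. We may therefore assume that $y$ vanishes on this tree.

Let $u(j)$ be the vector, indexed by the types, that lists the values of $y$ on the up and down arcs at time $j$ and on the terminal arcs. It lies in the subspace $\mathcal U$ of vectors that vanish on the arcs of length $0$ leaving $s$.

After the perturbation we have $\Gamma:=\sum_S\nu_S\chi_S\chi_S^T\succeq\eta\sum_S\chi_S\chi_S^T$. Suppose that $u\in\mathcal U$ is orthogonal to all $\chi_S$. The patterns that stay on one level show that $u$ vanishes on all terminal arcs. The patterns with a single up or down step then show that $u=0$. So there is $\gamma\in(0,\eta]$ with $u^T\Gamma u\ge2\gamma|u|^2$ on $\mathcal U$, where $|\cdot|$ is the Euclidean norm.

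Let $u^h(j)$ be the average of $u$ over the $h$-block containing $j$. Put $\|u\|^2=\frac1N\sum_j|u(j)|^2$ and $d_h=\|u^{h+1}-u^h\|$. Averaging over nested partitions gives nested orthogonal projections, so

$$\|u\|^2=\|u^h\|^2+d_h^2+\|u-u^{h+1}\|^2,\qquad\sum_{h=0}^{H-1}d_h^2\le\|u\|^2. \tag{12}$$

Condition on $h$ and $I$. Let $\bar u$ and $\bar u_b$ be the averages of $u$ over $I$ and $I_b$, and let $\Delta=\sum_b|\bar u_b-\bar u|$. The conditional mean of $y(\tilde S)$ differs from $\chi_S^T\bar u$ by at most $\Delta$. Hence the $\nu$-weighted sum of the squared conditional means is at least

$$\bar u^T\Gamma\bar u-C_1|\bar u|\Delta-C_1\Delta^2\ \ge\ \gamma|\bar u|^2-C_2\Delta^2,$$

for some constants $C_1,C_2$.

By independence, the conditional variance of $y(\tilde S)$ is the sum of $\operatorname{Var}_{I_b}(u_\tau)$ over the up and down arcs of $S$, where $\tau$ and $b$ are the type and the time of the arc. Every arc of $G_M$ carries at least $\eta$, and the terminal coordinates of $u$ are constant. So the $\nu$-weighted sum of the conditional variances is at least $\eta\sum_{\tau,b}\operatorname{Var}_{I_b}(u_\tau)$.

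Now average over $I$. The average of $|\bar u|^2$ is $\|u^h\|^2$, that of $\Delta^2$ is at most $M^2d_h^2$, and that of $\sum_{\tau,b}\operatorname{Var}_{I_b}(u_\tau)$ is $M\|u-u^{h+1}\|^2$. With (12) and $C_3=\gamma+C_2M^2$, this gives

$$\sum_S\nu_S\,\mathbb E[y(\tilde S)^2\mid h]\ \ge\ \gamma\|u\|^2-C_3d_h^2 .$$

Averaging over $h$ and using (12) again, we get $y^TX(f)y\ge(\gamma-C_3/H)\|u\|^2$. Thus $X(f)\succeq0$ for $H\ge C_3/\gamma$.

**Slacks.** A terminal arc has the same slack under $f$ as under $\nu$, which is positive.

Consider the waiting arc on level $i$ at time $j$. We have $\Pr[j\in I]=\frac1H\sum_hM^{-h}\le2/H$. If $I$ lies after $j$, then $\tilde S$ uses this arc exactly when $S$ starts on level $i$. If $I$ lies before $j$, it does so exactly when $S$ ends on level $i$. In both cases the conditional slack is a nonempty sum of slacks of terminal arcs. So the slack of the waiting arc is at least $(1-\frac2H)\min_\tau\sigma_\tau-\frac{2C}H$, which is positive for $H$ large.

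Finally, let $\tau$ be an up or down type. Let $\sigma_{\tau,b}$ be the slack of its arc at time $b$ in $G_M$, so that $\sum_b\sigma_{\tau,b}=\sigma_\tau$ and $|\sigma_{\tau,b}|\le C$. Let $b_h(j)$ be the index of the child containing $j$, within the $h$-block of $j$. Given $h$, the time $j$ is chosen with probability $M/N$. Hence the arc of type $\tau$ at time $j$ in $G_N$ has slack $\Sigma_\tau(j)/N$, where

$$\Sigma_\tau(j)=\frac MH\sum_{h=0}^{H-1}\sigma_{\tau,b_h(j)} .$$

For a uniformly random $j$, the digits $b_h(j)$ are independent and uniform. So $\Sigma_\tau$ has mean $\sigma_\tau>0$ and standard deviation at most $MC/\sqrt H$. The negative slacks of the arcs of type $\tau$ therefore have total absolute value

$$\mathbb E\big[\max(-\Sigma_\tau,0)\big]\le\mathbb E\,|\Sigma_\tau-\sigma_\tau|\le MC/\sqrt H .$$

We repair these arcs one by one. If an up or down arc $e$ has slack $-d<0$, add the weight $d/\psi(c_e)$ to the path formed by $e$, waiting arcs and terminal arcs of length $0$. This path has length $c_e\le\delta$, so its score is positive. The slack of $e$ becomes $0$, and no slack decreases.

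After these repairs, (7) holds. The total added weight is $O(H^{-1/2})$, so the excess remains positive for $H$ large. Adding nonnegative weights preserves $k$-positivity, nonnegativity and positive semidefiniteness, which proves the lemma. □
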